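# Does Sparse DP-SGD Need a Bias–Variance Decomposition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Xie proved a nonconvex stationarity bound for support-restricted differentially private SGD (DP-SGD) whose privacy term depends on the number of active coordinates. Their proof, like the standard one for biased SGD, computes the second moment of the noisy update and then separates it into its sources. We prove the same theorem, with the same constants and step sizes, without that computation. Each update is divided into a mean step, a sampling fluctuation, and a privacy perturbation. Smoothness bounds each stage in one line, and the three lines sum to the theorem. The argument also yields a sharper privacy term that involves only the curvature along the active coordinates.

## 1 Introduction

DP-SGD [1] clips per-example gradients and perturbs every coordinate of their sum. The TP-TopK method of Zhang and Xie [10] chooses a set of coordinates during a private warm-up and afterwards trains only those. Their main theorem [10, Theorem 6.3] bounds the average squared gradient on the active coordinates by four terms: initial suboptimality, clipping bias, sampling variance, and privacy noise.

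The one delicate point is that bias and noise receive different weights. For a $\beta$-smooth loss and step size $\eta\le 1/\beta$, the squared bias has weight $1$, while both variances have weight $\beta\eta$. The inequality $\beta\eta\le1$ must therefore be applied to the mean of the update and to nothing else. The usual proof first puts the mean and both noises inside one squared norm, and then has to take that norm apart. We keep them separate from the start.

This note makes two contributions:

- We give a self-contained proof of the full theorem, including adaptively chosen supports (Theorem 4.3). It uses no bias–variance decomposition, no cross term between the two noises, and no second moment of the update.
- We show that the same argument replaces $\beta k$ in the privacy term by the sum of the $k$ active coordinate-wise smoothness constants (Corollary 4.4).

## 2 Related Work

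**Biased and masked SGD.** The descent-and-telescoping scheme for nonconvex SGD is that of Ghadimi and Lan [4]. The closest result to [10], and the shortest earlier argument we know for a bound of this form, is due to Ajalloeian and Stich [2, Lemmas 2 and 3]. They treat unmasked updates with biased gradients. The proof in [10, Appendix C.1] follows the same route, with a projection and a Gaussian term added. Our bound on the mean step is the familiar inexact-gradient inequality, which appears in both papers and in Li et al. [6].

**Separating descent from noise.** The splitting idea is borrowed. Durmus, Majewski, and Miasojedow [3] factor a Langevin update into a gradient step and a Gaussian step, and their Lemma 3 is the Gaussian case of Lemma 3.1 below. Kleinberg, Li, and Yuan [5] study SGD through its noiseless intermediate points. What we add is the observation that splitting at the *biased* mean, and again between the two noises, removes the moment calculations from [10] with no loss in the constants.

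**Curvature-dependent privacy costs.** For convex problems, Ma, Marinov, and Zhang [7] replace the dimension by a Hessian trace, and Mangold et al. [8] use coordinate-wise smoothness in private coordinate descent. Corollary 4.4 is a nonconvex, masked statement in the same spirit.

## 3 Our Method

### 3.1 Problem Setting

Let $L=N^{-1}\sum_{i=1}^N\ell_i$ be the empirical loss on $\mathbb R^d$, and let $\|\cdot\|$ be the Euclidean norm. We condition on the warm-up throughout, so its output $\theta_0$ is fixed. Our symbols $L,T,C,\sigma,\nu,\mathbb E$ stand for $L_D,T_2,C_2,\sigma_2,\nu_2,\mathbb E_2$ in [10].

At step $t=0,\dots,T-1$, let $\mathcal F_t$ be the history, including $\theta_t$. The support $A_t\subseteq\{1,\dots,d\}$ is any $\mathcal F_t$-measurable set. Write $k_t=|A_t|$, and let $P_t$ be the coordinate projection onto $A_t$. TP-TopK is the case of a constant support.

The algorithm draws a mini-batch $\mathcal B_t$. It then draws $z_t\sim\mathcal N(0,\sigma^2C^2I_d)$ independently of $(\mathcal F_t,\mathcal B_t)$ and sets

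$$
g_t=\frac1B\sum_{i\in\mathcal B_t}\operatorname{clip}_C\bigl(P_t\nabla\ell_i(\theta_t)\bigr),\qquad
\zeta_t=\frac1BP_tz_t,\qquad
\theta_{t+1}=\theta_t-\eta(g_t+\zeta_t).
$$

Here $B$ is the nominal batch size and $\operatorname{clip}_C(v)=v/\max\{1,\|v\|/C\}$. With $\nu=\sigma C/B$, we have $\mathbb E\|\zeta_t\|^2=\nu^2\,\mathbb E k_t$.

The active gradient, the clipping bias, and the sampling fluctuation are

$$
x_t=P_t\nabla L(\theta_t),\qquad
b_t=\mathbb E[g_t\mid\mathcal F_t]-x_t,\qquad
\xi_t=g_t-\mathbb E[g_t\mid\mathcal F_t].
$$

All three vanish outside $A_t$.

### 3.2 Three-Stage View of an Update

For the analysis only, we insert two points $y_t$ and $w_t$ between consecutive iterates:

$$
\theta_t\ \xrightarrow{\ -\eta(x_t+b_t)\ }\ y_t\ \xrightarrow{\ -\eta\xi_t\ }\ w_t\ \xrightarrow{\ -\eta\zeta_t\ }\ \theta_{t+1}. \tag{1}
$$

The first displacement is determined by the history. Each of the other two has mean zero given the point from which it starts.

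If $\nabla L$ is $\beta$-Lipschitz, integrating the gradient along a segment gives the standard inequality [9, Lemma 1.2.3]

$$
L(v-\eta u)-L(v)\le-\eta\langle\nabla L(v),u\rangle+\frac{\beta\eta^2}{2}\|u\|^2
\qquad(u,v\in\mathbb R^d). \tag{2}
$$

This is the only outside result we use.

**Lemma 3.1 (Cost of a centered displacement).** *Let $\nabla L$ be $\beta$-Lipschitz, and let $u,v$ be square-integrable random vectors with $\mathbb E[u\mid v]=0$. Then*

$$
\mathbb E\bigl[L(v-\eta u)-L(v)\bigr]\le\frac{\beta\eta^2}{2}\,\mathbb E\|u\|^2 .
$$

*Proof.* Take expectations in (2). The inner product has mean zero given $v$. ∎

## 4 Convergence Analysis

### 4.1 Setup and Assumptions

We work in the setting of Section 3.1 under the two assumptions of [10].

**Assumption 4.1 (Loss).** $\nabla L$ is $\beta$-Lipschitz, and $L\ge L^*>-\infty$.

**Assumption 4.2 (Sampling variance).** For every $t$, $\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le\tau^2/B$ almost surely.

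Since $g_t$ is bounded and $z_t$ is Gaussian, every point in (1) is square-integrable. As $\nabla L$ grows at most linearly and $L$ at most quadratically, all expectations below are finite.

### 4.2 Convergence Bound for Support-Restricted DP-SGD

**Theorem 4.3 (Projected stationarity; [10, Theorem 6.3]).** *Let Assumptions 4.1 and 4.2 hold, let $0<\eta\le1/\beta$, and put $\bar k=T^{-1}\sum_{t<T}\mathbb E k_t$. Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|P_t\nabla L(\theta_t)\|^2
\le\frac{2\bigl(L(\theta_0)-L^*\bigr)}{\eta T}
+\frac1T\sum_{t=0}^{T-1}\mathbb E\|b_t\|^2
+\beta\eta\Bigl(\frac{\tau^2}{B}+\bar k\,\nu^2\Bigr). \tag{3}
$$

Appendix A.1 contains the proof. The three arrows of (1) produce, in order, the bias term, the sampling term, and the privacy term.

**Comparison with the usual proof.** The table lists the operations in each argument. Step numbers refer to [10, Appendix C.1].

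| Operation | Usual proof | This proof |
|---|---|---|
| Apply (2) and average its linear term | to the whole update (Steps 1, 2) | to each stage |
| Expand $\lVert g_t+\zeta_t\rVert^2$ and cancel the cross term | Step 4 | not needed |
| Decompose $\mathbb E\lVert g_t\rVert^2$ into squared mean and variance | Step 4 | not needed |
| Substitute and regroup, so that $\beta\eta\le1$ acts only on the mean | Step 5 | not needed |
| Form the difference $\lVert b_t\rVert^2-\lVert x_t\rVert^2$ | Step 3 | kept |
| Telescope | Step 6 | kept |

The compact argument of [2] also needs the decomposition and the regrouping. Adapting it to DP-SGD requires the cross term as well, in order to combine the two noises into one variance.

**Dependence on curvature.** The privacy noise now has a stage to itself, so its cost can be refined without changing the rest of the proof. For each coordinate $p$, choose $\beta_p\in[0,\beta]$ such that

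$$
L(v+se_p)\le L(v)+s\,\partial_pL(v)+\frac{\beta_p}{2}s^2
\qquad(v\in\mathbb R^d,\ s\in\mathbb R). \tag{4}
$$

The choice $\beta_p=\beta$ always works, so this is not an additional assumption.

**Corollary 4.4 (Active-curvature bound).** *Under the hypotheses of Theorem 4.3, inequality (3) remains true when $\beta\eta\,\bar k\,\nu^2$ is replaced by*

$$
\frac{\eta\nu^2}{T}\sum_{t=0}^{T-1}\mathbb E\sum_{p\in A_t}\beta_p .
$$

The proof is in Appendix A.2. The new term never exceeds the old one, and it can be $d$ times smaller. For example, if $L(\theta)=\phi\bigl(d^{-1/2}\sum_p\theta_p\bigr)$ and $\phi'$ is $\beta$-Lipschitz, one may take $\beta_p=\beta/d$.

## 5 Conclusion and Discussion

The stationarity theorem for support-restricted DP-SGD follows by summing the smoothness inequality along the path (1). The earlier proof was already elementary, and we retain its telescoping sum and its difference of squares. The saving is the removal of the second-moment calculation, in exchange for using (2) on each stage. The step-size condition then enters only the mean step, and the number of active coordinates enters only the privacy step.

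The privacy guarantee and the coordinate-ranking bound of [10] are separate results, which we neither use nor reprove.

## A Proofs for Convergence Analysis

### A.1 Proof of Theorem 4.3

*Step 1: The mean step.* Apply (2) with $v=\theta_t$ and $u=x_t+b_t$. Since $u$ vanishes outside $A_t$, we have $\langle\nabla L(\theta_t),u\rangle=\langle x_t,u\rangle$. Together with $\beta\eta\le1$, this gives

$$
L(y_t)-L(\theta_t)\le-\eta\langle x_t,x_t+b_t\rangle+\frac\eta2\|x_t+b_t\|^2
=\frac\eta2\bigl(\|b_t\|^2-\|x_t\|^2\bigr). \tag{5}
$$

*Step 2: The two noises.* Given $\mathcal F_t$, the point $y_t$ is fixed and $\xi_t$ has mean zero. Given $(\mathcal F_t,\mathcal B_t)$, the point $w_t$ is fixed and $\zeta_t$ has mean zero. Lemma 3.1 and Assumption 4.2 therefore give

$$
\mathbb E\bigl[L(w_t)-L(y_t)\bigr]\le\frac{\beta\eta^2}{2}\,\frac{\tau^2}{B}, \tag{6}
$$

$$
\mathbb E\bigl[L(\theta_{t+1})-L(w_t)\bigr]\le\frac{\beta\eta^2}{2}\,\nu^2\,\mathbb E k_t. \tag{7}
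$$

*Step 3: Summation.* Add (6), (7), and the expectation of (5) over $t<T$. The left sides sum to $\mathbb E L(\theta_T)-L(\theta_0)\ge L^*-L(\theta_0)$. Dividing by $\eta T/2$ and rearranging gives (3). ∎

**Remark A.1 (Independence of the noise).** We take $z_t$ to be independent of the current mini-batch, as it is in [10, Algorithm 1]. The convergence section of [10] states only independence from $\mathcal F_t$, but its Step 4 also uses $\mathbb E\langle g_t,\zeta_t\rangle=0$. Those two weaker conditions suffice for Theorem 4.3 here as well. They give $\mathbb E[\xi_t+\zeta_t\mid\mathcal F_t]=0$ and $\mathbb E\|\xi_t+\zeta_t\|^2\le\tau^2/B+\nu^2\mathbb E k_t$. A single use of Lemma 3.1, with $v=y_t$ and $u=\xi_t+\zeta_t$, then yields the sum of (6) and (7).

### A.2 Proof of Corollary 4.4

Add the privacy noise one coordinate at a time. Put $v_0=w_t$ and $v_p=v_{p-1}-\eta\zeta_{t,p}e_p$, so that $v_d=\theta_{t+1}$. Here $\zeta_{t,p}=\mathbf 1[p\in A_t]\,z_{t,p}/B$, and $z_{t,p}$ is independent of $(A_t,v_{p-1})$. In (4) with $v=v_{p-1}$ and $s=-\eta\zeta_{t,p}$, the linear term thus has mean zero, and

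$$
\mathbb E\bigl[L(v_p)-L(v_{p-1})\bigr]\le\frac{\eta^2\nu^2}{2}\,\beta_p\Pr[p\in A_t].
$$

Summing over $p$ gives

$$
\mathbb E\bigl[L(\theta_{t+1})-L(w_t)\bigr]\le\frac{\eta^2\nu^2}{2}\,\mathbb E\sum_{p\in A_t}\beta_p .
$$

Use this in place of (7) in Step 3. ∎
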